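# SAMPLE COMPLEXITY OF FIRST-ORDER STOCHASTIC DOMINANCE CONSTRAINTS INDUCED BY LINEAR RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function of $m\ge2$ variables is minimized over a polytope, subject to a first-order dominance constraint on the cost of a two-stage program with complete linear recourse and $b\ge0$ binary recourse variables. The distribution is arbitrary and known only through a sample. For small $\varepsilon$, the worst-case number of observations needed to reach the optimal value while meeting the constraint up to $\varepsilon$ in probability, with confidence $1-\beta\ge3/4$, is shown to have the exact order $\varepsilon^{-2}(m(b+\log(1/\varepsilon))+\log(1/\beta))$. The constants are absolute, so neither the number of continuous recourse variables nor the dimension of the random vector enters. No constraint qualification is needed. For $b=0$ and a fixed small relative error in the upper tail down to probability $\alpha$, the exact order as $\alpha\to0$ is $m\alpha^{-1}\log\log(1/\alpha)$. A multilevel scenario approximation attains this order, while its single-level counterpart, based on the empirical measure, in general does not.

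**Key words.** Stochastic programming, stochastic dominance, scenario approximation, sample complexity.

**AMS subject classifications.** 90C15, 90C11, 60E15, 62C20.

## 1. Introduction.

Optimization under stochastic dominance constraints goes back to Dentcheva and Ruszczyński [6]. First-order constraints on the costs of two-stage programs are studied in [10], together with algorithms for finitely many scenarios. The passage from the true distribution to such scenarios is the subject of stability theory, see [4] for first order, [5] for higher orders, and [3] for linear recourse. The present paper asks how many observations this passage requires.

For a decision $x$ in a nonempty polytope $X\subseteq\mathbb R^m$ and a random vector $z\in\mathbb R^s$ with distribution $\mu$, consider the cost

$$f(x,z):=c^\top x+\min\{q^\top y+q'^\top t \mid Wy+W't=z-Tx,\ y\in\mathbb R^{m_2}_+,\ t\in\{0,1\}^b\}.\tag{1.1}$$

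The case $b=0$ is continuous linear recourse. We impose the usual assumptions:

**(A1)** $W(\mathbb R^{m_2}_+)=\mathbb R^s$.

**(A2)** $\{\pi\in\mathbb R^s\mid W^\top\pi\le q\}\neq\emptyset$.

Then $f=\min_t f_t$, where the cost $f_t$ for fixed $t$ is finite, convex and piecewise linear.

Given a benchmark distribution $\nu$ on $\mathbb R$, set

$$S(\eta):=\nu[(\eta,\infty)],\qquad V_\eta(x):=\mu[\{z\mid f(x,z)>\eta\}].$$

The decisions whose cost is stochastically smaller than the benchmark form the set

$$C(\mu):=\{x\in X\mid V_\eta(x)\le S(\eta)\ \ \forall\eta\in\mathbb R\}.$$

It is compact, since $V_\eta(x)$ is lower semicontinuous in $(\eta,x)$, but in general not convex. With a convex function $g:\mathbb R^m\to\mathbb R$, the problem of interest is $\min\{g(x)\mid x\in C(\mu)\}$.

For $b=0$, Claus and Schultz [3] approach this problem through the growth condition of Henrion and Römisch [12], which yields Lipschitz estimates in terms of a discrepancy distance. They assume, among other things, a density bounded away from zero on a compact support, and they observe that their condition fails for finite distributions. There is a second obstacle when the estimates are applied to samples: the discrepancy of the empirical measure does not tend to zero uniformly over recourse models, even for $m=2$ (Remark 3). We therefore use neither growth nor discrepancy.

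Accuracy is measured by a tolerance function $w$, through

$$C_w(\mu):=\{x\in X\mid V_\eta(x)\le S(\eta)+w(S(\eta))\ \ \forall\eta\in\mathbb R\}.$$

A constant $w$ gives the relaxed sets considered in [3]. The choice $w(u)=\gamma(u+\alpha)$ asks for relative accuracy of order $\gamma$ at all exceedance probabilities above $\alpha$. We assume:

**(A3)** $w:[0,1]\to(0,10^{-4}]$ is concave, with Lipschitz constant at most $10^{-4}$.

The number $10^{-4}$ is not optimized, and upper bounds for wider tolerances follow by scaling $w$ down.

A *procedure* knows all data except $\mu$ and receives $n$ independent observations from $\mu$. It may randomize, and it returns a point of $X$ or reports infeasibility. It *succeeds* if both of the following hold:

**(S1)** Any returned point belongs to $C_w(\mu)$.

**(S2)** If $C(\mu)\ne\emptyset$, it returns a point $\hat x$ with $g(\hat x)\le\min_{C(\mu)}g$.

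Let $n^*=n^*(m,b,w,\beta)$ be the least $n$ for which some procedure succeeds with probability at least $1-\beta$ on every instance with the given $m$ and $b$. Here $s$, $m_2$, the recourse data, $X$, $g$, $\nu$ and $\mu$ are arbitrary within the above assumptions. Set

$$H:=\max_{u\in[0,1]}\frac{\min\{u,1-u\}+w(u)}{w(u)^2},\qquad \kappa:=\int_0^1\frac{du}{w(u)},$$

and

$$\Lambda^-:=\log\Big(\frac1{w(1)}+\frac\kappa m\Big),\quad \Lambda^+:=\log\Big(\frac1{w(1)}+\kappa\Big)\quad\text{if }b=0,$$

$$\Lambda^-:=\Lambda^+:=b+\log H\quad\text{if }b\ge1.$$

Our main result is that, under (A1)–(A3), for $m\ge2$ and $\beta\in(0,1/4]$,

$$c_1H\Big(m\Lambda^-+\log\frac1\beta\Big)\ \le\ n^*\ \le\ c_2H\Big(m\Lambda^++\log\frac1\beta\Big)\tag{1.2}$$

with absolute constants $c_1,c_2>0$. The two sides have the same order whenever $b\ge1$. For $b=0$ they do so if $\kappa\le w(1)^{-2}$, which includes all constant tolerances, and if $\kappa\ge m^2$. In the remaining range they differ by a factor of order at most $\log m$.

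Earlier sample size estimates involve the Vapnik–Chervonenkis dimension, which can grow with the recourse problem [13], or Lipschitz constants and a margin in the cost [14]. For one convex chance constraint, Campi and Garatti [1] give bounds that depend on the model only through $m$. Several such constraints, each with its own sample, are treated in [16]. For constant $w$, our upper bound is a compression argument in the sense of [8]. The contributions of this paper are the matching lower bounds for all procedures, the exact dependence on $b$, and the multilevel scheme with its iterated logarithm.

The upper bounds use the counting method of [2], the sampling lemma of [9] and the symmetrization of [17]. A logarithmic loss for general compression schemes is proved in [11]; that result does not concern arbitrary procedures for convex programs. Our lower bounds borrow the ideas of encoding arbitrary sets in convex position [15] and of using random subsets of a code [7].

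Section 2 proves the upper bound in (1.2), and Section 3 the lower bound. Section 4 draws conclusions on particular tolerances, on the empirical measure, on the geometry of $C(\mu)$, and on exact feasibility. Assumptions (A1)–(A3) are in force throughout.

## 2. Sufficient sample sizes for arbitrary distributions.

Write $K:=\kappa+1/w(1)$. By concavity, $w(u)\ge u\,w(1)$, and the minimum of $w$ is $w_{\min}=\min\{w(0),w(1)\}$. The definitions give

$$10^4\le\kappa\le w_{\min}^{-1}\le H\le w_{\min}^{-2}.\tag{2.1}$$

We first pass to finitely many levels. Let

$$u_0:=0,\qquad\delta_j:=\tfrac12w(u_{j-1}),\qquad u_j:=u_{j-1}+\delta_j,$$

and let $k$ be the last index with $u_k<1$. For $j=1,\dots,k$, set

$$a_j:=\min\{\eta\mid S(\eta)\le u_j\},\qquad h_j:=\frac{\min\{u_j,1-u_j\}+\delta_j}{\delta_j^2}.$$

**Lemma 2.1.**

1. *If $x\in C(\mu)$, then $V_{a_j}(x)\le u_j$ for all $j$.*
2. *If $x\in X$ and $V_{a_j}(x)\le u_j+\delta_j$ for all $j$, then $x\in C_w(\mu)$.*
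3. *We have $\kappa-1\le k\le3\kappa$, $\;h_j\le4H$, and $(u_j+\delta_j)/\delta_j\le2K$.*

*Proof.* Part 1 follows from $S(a_j)\le u_j$.

For part 2, note that $\tau(u):=u+w(u)$ is increasing and $\tau(u_k)\ge1$. So only levels $\eta$ with $S(\eta)\le u_k$ matter. Let $j\ge1$ be the least index with $S(\eta)\le u_j$. Then $\eta\ge a_j$ and $S(\eta)\ge u_{j-1}$, hence

$$V_\eta(x)\le V_{a_j}(x)\le u_j+\delta_j=\tau(u_{j-1})\le\tau(S(\eta)).$$

By (A3), each interval $[u_{j-1},u_j]$ contributes between $1/3$ and $1$ to the integral $\kappa$, and $[u_k,1]$ contributes at most $1$. This bounds $k$. The bound on $h_j$ follows by evaluating the quotient defining $H$ at $u_{j-1}$. Finally, $(u_j+\delta_j)/\delta_j=2+2u_{j-1}/w(u_{j-1})\le2+2/w(1)$. ∎

Order the points of $X$ lexicographically by $(g(x),x_1,\dots,x_m)$. Every nonempty compact subset of $X$ has a unique first point in this order, which we call its *minimizer*.

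**Definition 2.2.** Let $\mathcal F$ be a finite indexed family of closed convex sets. A point is *basic* for $\mathcal F$ if it is the minimizer of $X\cap\bigcap\mathcal G$ for some subfamily $\mathcal G$. A point *violates* the members of $\mathcal F$ that do not contain it.

The following facts are standard, cf. [2, 9]. We include the proof to show that no general position is needed.

**Lemma 2.3.** *In Definition 2.2, $\mathcal G$ contains a subfamily with at most $m$ members that has the same minimizer. For $R>0$, the number of basic points violating at most $R$ members is at most*

$$N(R):=\big(e(1+R/m)\big)^m.$$

*Proof.* Let $x$ be the minimizer for $\mathcal G$. Since $g$ is convex, the set $X^<$ of points of $X$ strictly preceding $x$ is convex. It misses $\bigcap\mathcal G$. By Helly's theorem, some $m+1$ or fewer of these sets have empty intersection. One of them is $X^<$, because all the others contain $x$. This proves the first claim.

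Now select each member of $\mathcal F$ independently with probability $\theta:=m/(R+m)$. Consider a basic point with at most $R$ violations. It is the minimizer for the selected family whenever its defining members are selected and its violated members are not. This has probability at least $\theta^m(1-\theta)^R\ge1/N(R)$. For distinct points these events are disjoint. ∎

We will use the estimate

$$N(\Gamma y)\le(400\,\Gamma)^me^{y/144}\qquad(\Gamma\ge1,\ y>0),\tag{2.2}$$

which follows from $1+\Gamma y/m\le144\,\Gamma e^{y/(144m)}$.

Let $z_1,z_2,\dots$ be the observations. Given integers $n_1,\dots,n_k$, our procedure returns the minimizer $\hat x$ of the compact set

$$\big\{x\in X\ \big|\ \#\{i\le n_j\mid f(x,z_i)>a_j\}\le n_j(u_j+\delta_j/2),\ j=1,\dots,k\big\},\tag{2.3}$$

and reports infeasibility if this set is empty. If all $n_j$ are equal, (2.3) is a relaxed dominance constraint for the empirical measure. Otherwise, some levels deliberately ignore part of the sample.

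**Theorem 2.4.** *There is an absolute constant $c_3$ such that, for $\beta\in(0,1/4]$, the procedure (2.3) succeeds with probability at least $1-\beta$ in each of the following cases:*

*(a) (multilevel) $b=0$, $\;L\ge c_3(m\log K+\log(1/\beta))$, and $n_j=\lceil Lh_j\rceil$;*

*(b) (single level) $b\ge0$, $\;L\ge c_3(m(b+\log H)+\log(1/\beta))$, and $n_j=\lceil4LH\rceil$ for all $j$.*

*At most $5LH$ observations are used. In particular, the upper bound in (1.2) holds.*

*Proof.* In both cases $n_j\ge Lh_j$ and $n:=\max_jn_j\le5LH$. We may assume $L\ge32$.

**Step 1:** *An optimal solution survives the sampling.*

Suppose $C(\mu)\ne\emptyset$, and let $x^*$ minimize $g$ on this set. By Lemma 2.1 and Bernstein's inequality, $x^*$ fails the $j$-th constraint in (2.3) with probability at most

$$\exp\Big(-\frac{n_j\delta_j^2}{8(u_j(1-u_j)+\delta_j/6)}\Big)\le e^{-L/8}.$$

Hence (S2) fails with probability at most $ke^{-L/8}$.

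**Step 2:** *A failure of (S1) is detected by a second sample.*

Let $z'_1,\dots,z'_n$ be an independent copy of the sample. Denote by $A_j(x)$ the count in (2.3), and by $A'_j(x)$ the same count for the copy. Let $\mathcal F$ consist of the sets

$$\{x\mid f_t(x,z)\le a_j\},\qquad j\le k,\quad i\le n_j,\quad z\in\{z_i,z'_i\},\quad t\in\{0,1\}^b.$$

The point $\hat x$ is basic for $\mathcal F$. Indeed, take all members that come from the first sample and contain $\hat x$. Their intersection with $X$ is contained in (2.3), so $\hat x$ is its minimizer.

Let $E$ be the event that some basic point $x$ belongs to (2.3) and satisfies $A'_j(x)\ge n_j(u_j+3\delta_j/4)$ for some $j$. If (S1) fails, Lemma 2.1 gives an index $j$ with $V_{a_j}(\hat x)>u_j+\delta_j$. Given the first sample, $A_j'(\hat x)$ is then stochastically larger than a binomial variable with parameters $n_j$ and $u_j+\delta_j$. The variance of the latter is at most $n_jh_j\delta_j^2$. By Chebyshev's inequality, $E$ has conditional probability at least $1-16/L\ge1/2$. Thus

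$$\mathbb P[\text{(S1) fails}]\le2\,\mathbb P[E].$$

**Step 3:** *We estimate the contribution of one basic point.*

Exchange $z_i$ and $z'_i$ independently for each $i$, with probability $1/2$. This preserves the joint distribution of the samples and the set of basic points. From now on, probabilities refer to the exchanges, with the pairs held fixed.

Fix $x$ and $j$. Let $D$ be the number of indices $i\le n_j$ for which exactly one of $f(x,z_i)$ and $f(x,z'_i)$ exceeds $a_j$. Then $\Delta:=A'_j(x)-A_j(x)$ is a sum of $D$ independent random signs. On the event

$$A_j(x)\le n_j(u_j+\delta_j/2),\qquad A'_j(x)\ge n_j(u_j+3\delta_j/4),\tag{2.4}$$

we have $\Delta\ge n_j\delta_j/4$ and

$$D\le\Delta+2\min\{A_j(x),\,n_j-A'_j(x)\}\le\Delta+2n_jh_j\delta_j^2.$$

Since $\delta_j\le h_j\delta_j^2$, this gives

$$\frac{\Delta^2}{D}\ge\frac{n_j\delta_j^2}{4\delta_j+32h_j\delta_j^2}\ge\frac L{36}.$$

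By Hoeffding's inequality, (2.4) has probability at most $e^{-L/72}$. So each basic point contributes at most $ke^{-L/72}$ to the probability of $E$.

**Step 4:** *In case (b) it suffices to count all basic points.*

The family $\mathcal F$ has at most $2nk2^b\le30\cdot2^bH^2L$ members. By Lemma 2.3, (2.1) and (2.2),

$$\mathbb P[E]\le(12000\cdot2^bH^2)^m\,3H\,e^{-L/144}\le(2^bH^6)^me^{-L/144}.$$

**Step 5:** *In case (a) only basic points with few violations matter.*

By Lemma 2.1, $h_j(u_j+\delta_j)\le4K^2$. Hence every point of (2.3) satisfies

$$\sum_jA_j(x)\le\sum_j2Lh_j(u_j+\delta_j)\le24LK^3=:B.$$

Call an index $i$ *touched* by $x$ if $\max\{f(x,z_i),f(x,z'_i)\}>a_j$ for some $j$ with $i\le n_j$. The number $r$ of touched indices is invariant under the exchanges. Since $b=0$, the point $x$ violates at most $2kr$ members of $\mathcal F$.

Each touched index contributes to $\sum_jA_j(x)$ with probability at least $1/2$, independently of the others. If $r>4B$, Hoeffding's inequality therefore shows that $x$ belongs to (2.3) with probability at most $e^{-r/8}$. Using Step 3 for $r\le4B$, and then (2.2), we obtain

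$$\begin{aligned}\mathbb P[E]&\le N(8kB)\,ke^{-L/72}+\sum_{r>4B}N(2kr)e^{-r/8}\\&\le(400\cdot576K^4)^m\,3K\,e^{-L/144}+(2400K)^m\sum_{r>4B}e^{-r/9}\ \le\ K^{8m}e^{-L/144}.\end{aligned}$$

In both cases, $2\mathbb P[E]+ke^{-L/8}\le\beta$ when $c_3$ is large enough. ∎

**Remark 1.** The proof uses only that $f$ is a minimum of $2^b$ continuous functions that are convex in $x$. It therefore also covers a random technology matrix, and nonlinear recourse with this property.

## 3. Necessary sample sizes for arbitrary procedures.

Let $m\ge2$. The lower bound exploits the presence of several levels in one dominance constraint. Some levels force the decision into a large finite set in convex position. A further level then hides the only feasible point in that set.

We begin by showing that linear recourse can represent the required costs.

**Lemma 3.1.** *Let $\psi_{\sigma,t}$, for $\sigma=1,\dots,\bar\sigma$ and $t\in\{0,1\}^b$, be convex piecewise linear functions on a polytope $X$. There are a model (1.1) satisfying (A1) and (A2), with $s=m+b+3$, and vectors $z^\sigma$ such that $f(x,z^\sigma)=\min_t\psi_{\sigma,t}(x)$ for all $x\in X$.*

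*Proof.* For each $(\sigma,t)$ and each vertex $(v,\psi_{\sigma,t}(v))$ of the epigraph of $\psi_{\sigma,t}$, give $W$ the column $(v,t,\sigma,\sigma^2,1)$, with cost $\psi_{\sigma,t}(v)$. Set $c=0$, $q'=0$ and $z^\sigma=(0,0,\sigma,\sigma^2,1)$. Choose $T$ and $W'$ so that the recourse equation reads

$$Wy=(x,t,\sigma,\sigma^2,1).$$

The last three rows make $y$ a probability vector supported on columns with index $\sigma$. Since $t$ is a vertex of the cube, only columns with this $t$ can be used. The minimum cost for fixed $t$ is therefore $\psi_{\sigma,t}(x)$.

Optimal dual solutions of all these programs can be taken from one finite set, containing a point of each nonempty face of the dual polyhedron. Append the columns $\pm e_i$, at a cost exceeding the maximum norm of these points. The optimal values above do not change, and (A1) and (A2) hold. ∎

**Definition 3.2.** A *test* is a triple $(I,U,p)$. Here $I=[l,l+|I|]\subseteq[0,1]$ is an interval of positive length and $p\in[0,1]$. The random set $U\subseteq X$ takes finitely many values, each a union of at most $2^b$ polytopes. The *position* of the test is $\bar u:=l+p|I|$. A point $x\in X$ *passes* the test if $\mathbb P[x\notin U]\le p$. It *nearly passes* if

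$$\mathbb P[x\notin U]\le p+w(\bar u)/|I|.$$

Intervals are called nonoverlapping if their interiors are disjoint.

**Lemma 3.3.** *Given $J$ tests with nonoverlapping intervals, there is an instance in which $C(\mu)$ is the set of points passing all tests, and $C_w(\mu)$ is the set of points nearly passing all tests. The benchmark has at most $J+1$ values. Only $\mu$ depends on the probabilities with which the random sets take their values.*

*Proof.* Number the tests from left to right. For each possible set $U$, choose $\psi_U:X\to[0,1)$ vanishing exactly on $U$. For nonempty $U$, take a small multiple of the distance to $U$ in the maximum norm; otherwise take $\psi_U=1/2$. This function is a minimum of at most $2^b$ convex piecewise linear functions.

Draw $\xi$ uniformly from $[0,1]$, and draw the sets $U_i$ independently of $\xi$. If $\xi\in I_i$, let the cost be $-i+\psi_{U_i}(x)$. If $\xi$ lies in no interval and has exactly $i$ intervals to its left, let the cost be $-i$. Lemma 3.1 realizes these finitely many cost functions.

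Almost surely, the cost exceeds $-i$ exactly when $\xi$ lies to the left of $I_i$, or $\xi\in I_i$ and $x\notin U_i$. Hence

$$V_{-i}(x)=l_i+|I_i|\,\mathbb P[x\notin U_i],\qquad V_0(x)=0.\tag{3.1}$$

Define the benchmark by $S=0$ on $[0,\infty)$, $S=\bar u_i$ on $[-i,-i+1)$, and $S=1$ on $(-\infty,-J)$. By monotonicity of $V_\eta$ in $\eta$, only the levels $-1,\dots,-J$ need to be checked. The claim follows from (3.1). ∎

Next we reserve an interval on which probabilities are hardest to estimate.

**Lemma 3.4.** *There is $u^\circ\in(0,1)$ such that $r^\circ:=\min\{u^\circ,1-u^\circ\}$ and $w^\circ:=w(u^\circ)$ satisfy*

$$r^\circ\ge8w^\circ,\qquad r^\circ/(w^\circ)^2\ge3H/4.$$

*Proof.* Let $u^*$ attain the maximum defining $H$, and put $w^*=w(u^*)$. If $\min\{u^*,1-u^*\}\ge8w^*$, take $u^\circ=u^*$. Otherwise $H\le9/w^*$. Move $u^*$ away from the nearer endpoint until its distance from that endpoint is $r^\circ=9w^*$. By (A3), $w^\circ\le9w^*/8$, and both inequalities follow. ∎

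Set $I^\circ:=[u^\circ-r^\circ/2,\,u^\circ+r^\circ/2]$. This interval is contained in $[0,3/4]$ or in $[1/4,1]$. For $0<\rho<1/4$, it cannot overlap both $[0,\rho]$ and $[3\rho,1]$. Likewise, it cannot overlap both $[1-\rho,1]$ and $[0,1-3\rho]$.

**Lemma 3.5.** *There are a polytope $X\subseteq\mathbb R^m$ with vertex set $Y$, and tests whose intervals overlap neither each other nor $I^\circ$, with the following properties:*

1. *$|Y|\ge16$ and $\log|Y|\ge c_4m\Lambda^-$, where $c_4>0$ is absolute.*
2. *Every point of $Y$ passes all tests.*
3. *Every point of $X$ that nearly passes all tests belongs to $Y$.*

*Proof.* **Step 1:** *We construct $X$ so that controlling more than half of the coordinate blocks identifies a vertex.*

Let $d=\lfloor m/2\rfloor$, and let $M\ge16$ be an integer chosen below. Write $x=(x^1,\dots,x^d)$ with $x^i\in\mathbb R^2$, appending a zero coordinate if $m$ is odd. Put $v_\ell=(\ell,\ell^2)$.

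Choose an inclusion-maximal set $Y\subseteq\{v_1,\dots,v_M\}^d$ that contains the $M$ constant words and in which distinct words agree in at most $d/2$ blocks. At most $2^dM^{d/2}$ words agree with a given word in more than $d/2$ blocks. Therefore

$$|Y|\ge\max\{M,(\sqrt M/2)^d\}\ge\max\{16,M^{d/4}\}.$$

Let $X=\operatorname{conv}Y$. Its vertex set is $Y$.

Denote by $\varphi(x)$ the fraction of blocks of $x$ that are not among $v_1,\dots,v_M$. If $x^i=v_\ell$, then every word occurring in a convex representation of $x$ has $v_\ell$ in block $i$. Consequently,

$$x\in X,\quad\varphi(x)<1/2\quad\Longrightarrow\quad x\in Y.\tag{3.2}$$

For $\ell=1,\dots,M-1$, define the disjoint polygons

$$\Pi_\ell^-=\operatorname{conv}\{v_1,\dots,v_\ell\},\qquad\Pi_\ell^+=\operatorname{conv}\{v_{\ell+1},\dots,v_M\}.$$

Then

$$\bigcap_{\ell}\,(\Pi_\ell^-\cup\Pi_\ell^+)=\{v_1,\dots,v_M\}.\tag{3.3}$$

Indeed, a point of the intersection has an integer first coordinate $j$. If $j<M$, it lies in $\Pi_j^-$ and so equals $v_j$. If $j=M$, it equals $v_M$.

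Each of Steps 2–5 gives a separate construction. In each of them, all points of $Y$ pass the tests.

**Step 2:** *For every $b$, one test allows $M\ge w(1)^{-1/4}$.*

Put $\rho=\sqrt{w(1)}\le10^{-2}$ and $M=\lfloor1/(4\rho)\rfloor$. Then $M\ge25$ and $M\ge\rho^{-1/2}$. Let $I$ be one of $[1-\rho,1]$ and $[0,1-3\rho]$ that does not overlap $I^\circ$. Choose $(i,\ell)$ uniformly, and set $U=\{x\in X\mid x^i=v_\ell\}$ and $p=1-1/M$.

We have $\mathbb P[x\notin U]=p+\varphi(x)/M$. A point that nearly passes thus satisfies $\varphi(x)\le Mw(\bar u)/|I|$. For the two choices of $I$, (A3) bounds the right-hand side by

$$M\rho+10^{-4}\qquad\text{and}\qquad2\big(M\rho^2+10^{-4}(3M\rho+1)\big),\tag{3.4}$$

respectively. Both numbers are less than $1/2$, so (3.2) applies.

**Step 3:** *If $\kappa\ge m/w(1)^2$, many tests allow $M=\lfloor\kappa/(5m)\rfloor$.*

Join the grid intervals $[u_{j-1},u_j]$ of Section 2 in consecutive groups of five. By (A3), each resulting interval $I$ satisfies $w/|I|\le2/5+10^{-4}<1/2$ on $I$.

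By concavity, $w\ge w^\circ/2$ on $I^\circ$, so

$$\int_{I^\circ}\frac{du}{w(u)}\le\frac{2r^\circ}{w^\circ}\le\frac2{w(1)}.$$

Each group contributes at least $5/3$ to $\kappa$. Thus at most $2+2/w(1)$ groups overlap $I^\circ$. The number of remaining groups is at least $\kappa/5-4-2/w(1)\ge\kappa/10\ge dM$.

Assign one of them to each pair $(i,\ell)$ with $\ell<M$. For this test, take $p=1/2$ and $U=\{x\in X\mid x^i\in\Pi_\ell^\pm\}$, with a uniformly random sign. A point that nearly passes has $\mathbb P[x\notin U]<1$, hence $x^i\in\Pi_\ell^-\cup\Pi_\ell^+$. By (3.3), nearly passing all tests implies $\varphi(x)=0$.

**Step 4:** *If $b\ge1$, one test allows $M\ge w(0)^{-1/4}$.*

Put $\rho=\sqrt{w(0)}$ and $M=\lfloor1/(4\rho)\rfloor$. Let $I$ be one of $[0,\rho]$ and $[3\rho,1]$ that does not overlap $I^\circ$. Choose $(i,\ell)$ uniformly with $\ell<M$, and take $p=0$ and

$$U=\{x\in X\mid x^i\in\Pi_\ell^-\cup\Pi_\ell^+\}.$$

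By (3.3), $\mathbb P[x\notin U]\ge\varphi(x)/M$. A point that nearly passes again satisfies $\varphi(x)\le Mw(\bar u)/|I|$, and the bounds (3.4) apply.

**Step 5:** *If $b\ge4$, one test allows $M=2^b$.*

Let $I$ be one of $[0,1/4]$ and $[3/4,1]$ that does not overlap $I^\circ$. Choose $i$ uniformly, and take $p=0$ and $U=\{x\in X\mid x^i\in\{v_1,\dots,v_M\}\}$. A point that nearly passes has $\varphi(x)\le4\cdot10^{-4}$.

**Step 6:** *We select the best construction.*

It suffices to make $\log M$ at least an absolute multiple of $\Lambda^-$. For $b=0$, use Step 3 if $\kappa/m\ge w(1)^{-2}$, and Step 2 otherwise. For $b\ge1$, the better of Steps 2 and 4 gives $\log M\ge\frac18\log H$, by (2.1). This suffices if $b\le\log H$. Otherwise $b\ge4$, and Step 5 applies. ∎

**Theorem 3.6.** *For $m\ge2$ and $\beta\in(0,1/4]$, the lower bound in (1.2) holds. It holds already for feasible instances with $g=0$ and a benchmark with finitely many values.*

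*Proof.* Take $X$, $Y$ and the tests from Lemma 3.5, and put $\theta=2w^\circ/r^\circ\le1/4$. Add the test $(I^\circ,\operatorname{conv}A,\,1/2-\theta)$, where $A$ is a random subset of $Y$. Its position is $\bar u=u^\circ-\theta r^\circ$, so

$$w(\bar u)/|I^\circ|\le\theta/2+10^{-4}\theta<\theta.\tag{3.5}$$

Apply Lemma 3.3. Let $\mu_0$ be the distribution obtained when the points of $Y$ belong to $A$ independently with probability $1/2$. For $\lambda\in Y$, obtain $\mu_\lambda$ by raising the probability of $\lambda$ to $1/2+\theta$. The model and the benchmark are the same for all these distributions. A vertex belongs to $\operatorname{conv}A$ exactly when it belongs to $A$. Lemma 3.5 and (3.5) therefore give

$$C(\mu_\lambda)=C_w(\mu_\lambda)=\{\lambda\}.$$

The two experiments differ in one Bernoulli variable, which is observed with probability $r^\circ$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence and using Lemma 3.4, we get

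$$\max\{\mathrm{KL}(\mu_\lambda\|\mu_0),\mathrm{KL}(\mu_0\|\mu_\lambda)\}\le\frac{r^\circ\theta^2}{1/4-\theta^2}\le\frac{64(w^\circ)^2}{3r^\circ}\le\frac{30}H.$$

Consider a procedure that uses $n$ observations and succeeds with probability at least $1-\beta$ under every $\mu_\lambda$. Some $\lambda$ is returned with probability at most $1/|Y|$ under $\mu_0$. Under $\mu_\lambda$ it is returned with probability at least $1-\beta$.

For probability measures $P,Q$ and an event $E$, data processing gives $\mathrm{KL}(P\|Q)\ge P[E]\log(1/Q[E])-\log2$. Apply this to the event that $\lambda$ is returned, and in the opposite direction to its complement:

$$\frac{30n}H\ge(1-\beta)\log|Y|-\log2\ge\frac12\log|Y|,$$

$$\frac{30n}H\ge\Big(1-\frac1{|Y|}\Big)\log\frac1\beta-\log2\ge\frac7{16}\log\frac1\beta.$$

Part 1 of Lemma 3.5 completes the proof. ∎

**Remark 2.** The lower bound persists under the density assumption of [3]. Let $\Gamma$ be a Lipschitz constant of $f$ in $z$. Convolve the distributions above with the uniform distribution on a ball of radius $\rho$, and shift the benchmark upward by $\Gamma\rho$. The new distributions have densities bounded away from zero on compact supports. The divergences do not increase, and $\lambda$ remains feasible.

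Every point of the new relaxed set satisfies $V_{\eta+2\Gamma\rho}(x)\le S(\eta)+w(S(\eta))$ for the old data. By lower semicontinuity, this set shrinks to $\{\lambda\}$ as $\rho\to0$. For small $\rho$ the relaxed sets for different $\lambda$ are therefore disjoint, which is all the proof needs.

**Remark 3.** Theorem 2.4 cannot be derived from the discrepancy. Let $X$ be a polygon with $4^n$ vertices. Use a single test with $I=[0,1]$, where $U$ is the convex hull of a uniformly random set of vertices. With probability at least $1-e^{-2^n}$, some vertex lies in all $n$ observed sets. At this vertex the empirical exceedance probability is $0$, while the true one is $1/2$.

## 4. Implications.

We first evaluate (1.2) for three tolerances: uniform accuracy, relative accuracy for high costs, and relative accuracy for low costs.

**Corollary 4.1.** *Let $m\ge2$, $\alpha,\beta\in(0,1/4]$ and $\varepsilon,2\gamma\in(0,10^{-4}]$. Up to absolute factors, $n^*$ equals $\bar H\,(m\bar\Lambda+\log(1/\beta))$, with the following values. The entry marked $(*)$ requires $\gamma^{-1}\log(1/\alpha)\ge m^2$.*

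| $w(u)$ | $\bar H$ | $\bar\Lambda$ for $b=0$ | $\bar\Lambda$ for $b\ge1$ |
|---|---|---|---|
| $\varepsilon$ | $\varepsilon^{-2}$ | $\log\frac1\varepsilon$ | $b+\log\frac1\varepsilon$ |
| $\gamma(u+\alpha)$ | $\gamma^{-2}\alpha^{-1}$ | $\log\frac1\gamma+\log\log\frac1\alpha\quad(*)$ | $b+\log\frac1{\gamma\alpha}$ |
| $\gamma(1-u+\alpha)$ | $\gamma^{-2}\alpha^{-1}$ | $\log\frac1{\gamma\alpha}$ | $b+\log\frac1{\gamma\alpha}$ |

*Proof.* In the first row, $H=(1/2+\varepsilon)/\varepsilon^2$ and $\kappa=1/w(1)=1/\varepsilon$. In the other two, $1/4\le\gamma^2\alpha H\le2$ and $\kappa=\gamma^{-1}\log(1+1/\alpha)$. There $w(1)$ equals $\gamma(1+\alpha)$ and $\gamma\alpha$, respectively. For the marked entry, $\kappa\ge m^2$ gives $\Lambda^-\ge\Lambda^+/2$. ∎

Thus the two tails behave differently, and a single binary recourse variable removes the difference. In the first row, the lower bound uses only two tests, hence a benchmark with at most three values.

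The next result shows that the different sample sizes in Theorem 2.4(a) are essential to the scheme.

**Theorem 4.2.** *Suppose that $w_0:=w(0)$ is smaller than a suitable absolute constant, and that*

$$\frac1{w_0}\le n\le\frac{\log(1/w_0)}{100\,w_0}.$$

*There is a feasible instance with $m=2$ and $b=0$ on which (2.3), with $n_1=\dots=n_k=n$, returns a point outside $C_w(\mu)$ with probability at least $1/2$.*

*Proof.* Let $M=\lceil w_0^{-1/4}\rceil$, $\rho=1/(8M)$, $X=\operatorname{conv}\{v_0,\dots,v_M\}$ and $g(x)=-x_1$. Choose $j$ with $u_j\in[0.6,0.7]$, and put $r=u_j+\delta_j/2$. Apply Lemma 3.3 to two tests.

- The first has $I=[0,4w_0]$ and $p=0$. Its set $U$ is the convex hull of $v_0$ and a uniformly random subset of $\{v_1,\dots,v_M\}$.
- The second has $I=[r+\rho/2-1/4,\ r+\rho/2]$ and position $u_j$. Its set $U$ equals $\{v_0\}$ with probability $1/2$, and each other $\{v_\ell\}$ with probability $1/(2M)$.

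Then $v_0\in C(\mu)$. The other vertices lie outside $C_w(\mu)$, because $V_{-1}(v_\ell)=2w_0$ for $\ell\ge1$.

In (2.3) we have $a_i=-1$ for $i<j$ and $a_i=-2$ for $i\ge j$. The tightest bound on the empirical frequency at level $-2$ is $r$. At this level, all points of $X$ that are not vertices have the same exceedance event, of probability $r+\rho/2$. For each of $v_1,\dots,v_M$, the probability is $r-\rho/2$. By Hoeffding's inequality, outside an event of probability $(M+1)e^{-n\rho^2/2}$, this level admits $v_1,\dots,v_M$ and excludes every point that is not a vertex.

By Markov's inequality, with probability at least $3/4$ there are at most $0.16\log(1/w_0)$ observations from the first test. Given such a number of observations, the points $v_1,\dots,v_M$ independently lie in all the observed sets, each with probability at least $w_0^{1/8}$. One of them therefore does so, except with probability $\exp(-w_0^{-1/8})$.

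When all these events occur, (2.3) consists of vertices and contains some $v_\ell$ with $\ell\ge1$. By the choice of $g$, its minimizer is not $v_0$. The probability of this outcome is at least $3/4-o(1)$ as $w_0\to0$. ∎

For $w(u)=\gamma(u+\alpha)$ with fixed $\gamma$ and small $\alpha$, the single-level scheme can thus fail with order $\alpha^{-1}\log(1/\alpha)$ observations. The multilevel scheme succeeds with order $\alpha^{-1}\log\log(1/\alpha)$.

The quantities $m\Lambda^\pm$ also have a geometric meaning. They bound the logarithm of the number of pieces of the feasible set that remain separated after relaxation.

**Theorem 4.3.** *There is an absolute constant $c_5$ such that, in every instance, $C(\mu)$ meets at most $\exp(c_5m\Lambda^+)$ path components of $C_w(\mu)$. For $m\ge2$ there are instances in which $C(\mu)=C_w(\mu)$ is a finite set with at least $\exp(c_4m\Lambda^-)$ points.*

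*Proof.* The second claim follows from Lemmas 3.3 and 3.5.

For the first, draw a separate sample of size $n_j=\lceil4mk/\delta_j\rceil$ for each level $j$. Let $\mathcal F$ consist of the sets $\{x\mid f_t(x,z)\le a_j\}$, with $z$ in the $j$-th sample. For fixed $x\in C(\mu)$, let $y(x)$ be the minimizer for the subfamily of all members containing $x$.

Call $z$ *lost* at level $j$ if $f_t(x,z)\le a_j<f_t(y(x),z)$ for some $t$. Adding a lost observation to the $j$-th sample changes $y(x)$. By Lemma 2.3, at most $m$ observations in the enlarged sample change the minimizer when deleted individually. By exchangeability, a new observation is lost with probability at most $m/(n_j+1)\le\delta_j/(4k)$.

By Markov's inequality, with probability at least $3/4$ the lost observations have $\mu$-measure at most $\delta_j$ at every level $j$. Convexity of the functions $f_t$ then gives $V_{a_j}\le u_j+\delta_j$ on the segment from $x$ to $y(x)$. By Lemma 2.1, this segment lies in $C_w(\mu)$.

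If $b=0$, then $y(x)$ violates only members violated by $x$. Their expected number is at most $\sum_jn_ju_j\le144mK^3$. So $y(x)$ has at most $R:=576mK^3$ violations with probability at least $3/4$. If $b\ge1$, the whole family has at most $R:=144\cdot2^bmH^3$ members.

Now take finitely many points of $C(\mu)$ in different path components of $C_w(\mu)$. For some realization of the samples, at least half of them are joined within $C_w(\mu)$ to basic points with at most $R$ violations. These basic points are distinct. The number of chosen points is therefore at most $2N(R)\le\exp(c_5m\Lambda^+)$. ∎

Finally, we return to the setting of [3], where regularity turns approximate feasibility into exact feasibility. Let $b=0$, let $\nu$ have the values $\eta_1<\dots<\eta_J$ with $J\ge2$, and let the support of $\mu$ be compact and known. At the top level, feasibility means $V_{\eta_J}(x)=0$, so this constraint leaves no room for growth. We include it in the polytope

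$$X_0:=\{x\in X\mid f(x,z)\le\eta_J\ \ \forall z\in\operatorname{supp}\mu\}.$$

For the other levels we assume the following consequence of metric regularity relative to $X_0$ at an optimal solution $x^*$:

**(R)** There are $\chi,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some $x_\varepsilon\in X_0$ satisfies $\|x_\varepsilon-x^*\|\le\chi\varepsilon$ and $V_{\eta_i}(x_\varepsilon)\le S(\eta_i)-\varepsilon$ for all $i<J$.

**Corollary 4.4.** *In this setting assume (R), and let $L_g$ be a Lipschitz constant of $g$ on $X$. Let $0<\varepsilon\le\min\{\varepsilon_0,10^{-4},\nu[\{\eta_J\}]\}$ and $\beta\in(0,1/4]$. Then an absolute multiple of $\varepsilon^{-2}(m\log(1/\varepsilon)+\log(1/\beta))$ observations suffices to find, with probability at least $1-\beta$, a point*

$$\hat x\in C(\mu)\qquad\text{with}\qquad g(\hat x)\le g(x^*)+L_g\chi\varepsilon.$$

*Proof.* Move benchmark mass $\varepsilon$ from $\eta_J$ to $\eta_1$. Apply Theorem 2.4 to the new benchmark on $X_0$, with $w=\varepsilon$. The point $x_\varepsilon$ is feasible for the new problem, so (S2) gives the bound on $g(\hat x)$. Property (S1) gives the original constraint at all levels below $\eta_J$, and $\hat x\in X_0$ gives it at the remaining levels. ∎

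**Remark 4.** The lower bounds are worst-case statements: the benchmark and the size of the recourse problem depend on the tolerance. No lower bound is claimed for each fixed model or benchmark. For $b=0$ and $w(1)^{-2}<\kappa<m^2$, the exact order of $n^*$ is left open.
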